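\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{sassumption}{Standing Assumption}
\numberwithin{equation}{section}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\RR{\mathbb R}
\newcommand\cF{\mathcal F}
\newcommand\cH{\mathcal H}
\newcommand\cD{\mathcal D}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\Eff}{Eff}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Ignoring Intertemporal Substitution:\\ Sharp Bounds for Epstein-Zin Portfolios with $1<\gamma<\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
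\maketitle

\begin{abstract}
Bayraktar and Lawless found numerically that the optimal portfolio of an infinite-horizon Epstein-Zin investor does not react to the elasticity of intertemporal substitution $1/\delta$. We determine how far this observation can be made into a model-independent theorem. Fix risk aversion $\gamma>1$ and a constant correlation $\rho$ between returns and the state variable, and put $m=\gamma/(\gamma+(1-\gamma)\rho^2)$ and $\chi=(m-1)/(\gamma-1)$. In every one-factor market satisfying their regularity, positivity and recurrence conditions, we construct a single feedback portfolio that secures the fraction $2^{-\chi}m^{-\delta/(\delta-1)}$ of certainty-equivalent wealth, simultaneously for all $\delta>\gamma$ and all non-negative discount rates. An explicit family of markets shows that this constant is best possible, even for path-dependent portfolios and for $\delta$ confined to an arbitrarily short interval. With two or more factors and $\rho\ne0$, no positive constant exists. For smooth periodic markets with isotropic correlation and a bounded interval of $\delta$, the best guarantee has exact order $(\log K)^{-\chi/2}$, where $K$ bounds the ratio of the largest to the smallest myopic certainty-equivalent return.
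\end{abstract}

\noindent\textbf{Keywords:} Epstein-Zin preferences, intertemporal hedging, infinite horizon, welfare loss, harmonic majorants

\section{Introduction}
Epstein-Zin utility has one parameter for risk aversion, $\gamma$, and another for the elasticity of intertemporal substitution (EIS), $1/\delta$. A familiar rule of thumb says that the first governs investment and the second governs consumption. Bayraktar and Lawless \cite{BL} recently solved the infinite-horizon problem for a large class of incomplete markets with one state variable, and their computations support the rule in a strong form. In their Gaussian example with $\gamma=2$, they report the same portfolio for $\delta=5$ and $\delta=9$.

This paper asks what remains of that finding over their whole class of markets. We work in the regime $1<\gamma<\delta$ of their examples. Exact independence of $\delta$ holds only in degenerate cases (Remark \ref{rem:exact}), so we measure welfare. A manager who knows the market and $\gamma$ must run one fund for clients with different values of $\delta$. Each client holds only this fund and chooses her own withdrawals. Her \emph{efficiency} is the fraction of initial wealth with which she could reach the same utility by trading freely.

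With one state variable the manager can guarantee an efficiency that depends only on preferences and on the correlation between returns and the state. It does not depend on the persistence, the tails or the range of investment opportunities. The fund is obtained from the two monotone solutions of a linear ODE that contains neither $\delta$ nor the discount rate. For $\gamma=2$ and correlation $-0.3$, every client with $\delta>2$ keeps at least $88\%$ of certainty-equivalent wealth. In a complete market the corresponding guarantee is $1/8$.

Our main construction shows that these guarantees cannot be raised. We build markets in which the state passes through a long chain of traps, and investors with slightly different EIS fear different traps. A fund that is acceptable to those who fear the last traps must almost agree with ours near most of the earlier ones. This forces the exact constant.

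The guarantee also marks a real difference between one factor and several. On a line, the state can move towards adverse conditions in only two directions. In the plane there are arbitrarily many, and the best guarantee falls to zero. We find the exact rate for periodic markets.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the model. The results are stated in Section \ref{sec:main}, and the extremal markets are described in Section \ref{sec:ex}. Section \ref{sec:ver} derives the theorems from a sequence of lemmas, Section \ref{sec:con} concludes, and the Appendix contains the remaining proofs.

\section{Literature Review}\label{sec:lit}
With constant investment opportunities, the optimal portfolio is independent of the EIS \cite{Sv}. Bhamra and Uppal \cite{BU} showed in a three-date model that this fails once interest rates are random. Log-linear approximations \cite{CV,ChV} and numerical solutions \cite{Xing,BL} have nevertheless found the dependence to be weak in calibrated models. We know of no earlier bound on its welfare cost that is uniform over markets.

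Infinite-horizon Epstein-Zin utility in our regime was constructed by Herdegen, Hobson and Jerome \cite{HHJ}. Verification theorems for incomplete markets with one factor are given in \cite{GLT,GHH} for power utility and in \cite{BL,Tai} for Epstein-Zin utility. These works treat one investor at a time.

Several of our tools come from elsewhere. The power transformation is due to Zariphopoulou \cite{Za}. The change of measure follows Guasoni and Robertson \cite{GR}, who also bound the welfare loss of long-run portfolios at finite horizons. Portfolios generated by positive solutions of a linear equation appear in the theory of forward performance, notably in Nadtochiy and Tehranchi \cite{NT}. The linear bound on recursive utility in Lemma \ref{lem:bounds}(ii) is one half of the variational representation of Geoffard \cite{Ge}; see also \cite{MX}. Combining funds to compete with a family of benchmarks is the idea behind Cover's universal portfolio \cite{Co}. Common decisions for investors who differ in risk aversion are studied in \cite{BS}.

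For $1<\gamma<\delta$ we add three results.
\begin{itemize}
\item[(i)] A portfolio that is independent of time preferences and has an explicit welfare guarantee in every one-factor market of Definition \ref{def:scalar}.
\item[(ii)] Markets satisfying all assumptions of \cite{BL} which show that no portfolio has a better guarantee.
\item[(iii)] Matching upper and lower rates for periodic markets with several factors, which show that (i) does not extend to two state variables.
\end{itemize}

\section{Model}\label{sec:model}
\subsection{Market}
There is a safe asset with rate $r(Y_t)$, and there are $n$ risky assets with cumulative excess returns $R$. The state $Y$ takes values in $E\subseteq\RR^d$, and
\[
dR_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dZ_t,\qquad dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t,\qquad Y_0=y_0,
\]
for correlated Brownian motions $Z$ and $W$. We use the augmented filtration of $(R,Y)$ and regard $y_0$ as part of the market. Write $\Sigma=\sigma\sigma^\top$ and $d\langle R,Y\rangle_t=\Upsilon(Y_t)\,dt$. For a constant $\rho\in[0,1]$ we require
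\begin{equation}\label{eq:corr}
\Upsilon^\top\Sigma^{-1}\Upsilon=\rho^2\,aa^\top .
\end{equation}
When $d=1$ this is the constant-correlation condition of \cite{BL}, where $\rho^2$ is written $\rho^\top\rho$.

\subsection{Consumption-Investment Problem}
A \emph{portfolio} is any progressively measurable $\pi$ with $\int_0^t\pi^\top\Sigma\pi\,ds<\infty$ for all $t$. Its fund value solves $dG^\pi/G^\pi=r\,dt+\pi^\top dR$ with $G_0^\pi=1$. By homotheticity we take initial wealth to be one. A progressively measurable, locally integrable consumption-wealth ratio $l\ge0$ produces the consumption stream
\begin{equation}\label{eq:z}
c_t=G^\pi_tz_t,\qquad z_t=l_te^{-\int_0^tl_s\,ds},\qquad \int_0^\infty z_t\,dt\le1 .
\end{equation}

\begin{sassumption}
The numbers $\gamma>1$ and $\rho\in[0,1]$ are fixed. Investors have $\delta>\gamma$ and a discount rate $\beta\ge0$.
\end{sassumption}

Set
\[
\theta=\frac{\gamma-1}{\delta-1}\in(0,1),\qquad T=\delta\theta=\theta+\gamma-1 .
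\]
Let $V^{\pi,l}$ be the generalised utility process for the aggregator $e^{-\beta t}\frac{c^{1-\delta}}{1-\delta}((1-\gamma)v)^{1-1/\theta}$. We work with the cost $J^{\pi,l}=(1-\gamma)V^{\pi,l}$, which the investor minimises. We need only the following characterisation \cite[Section 6, in particular Theorem 6.5]{HHJ}. The process $J^{\pi,l}$ is the smallest adapted c\`adl\`ag $[0,\infty]$-valued process $J$ such that
\begin{equation}\label{eq:J}
J_{\tau}\ge\EE\Big[J_{\tau'}+\int_{\tau}^{\tau'}\theta e^{-\beta t}c_t^{1-\delta}J_t^{1-1/\theta}\,dt\,\Big|\,\cF_{\tau}\Big]
\end{equation}
for all bounded stopping times $\tau\le\tau'$. The integrand is $+\infty$ where $c_t=0$ or $J_t=0$. In \cite{BL} the discount rate is absorbed into $r$. That shift depends on $\delta$, so we keep $\beta$ explicit.

\begin{definition}
Let $J^\pi=\inf_lJ_0^{\pi,l}$ and $J^*=\inf_\pi J^\pi$. The efficiency of $\pi$ is
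\[
\Eff(\pi;\delta,\beta)=(J^*/J^\pi)^{1/(\gamma-1)}\in[0,1].
\]
\end{definition}

\subsection{Assumptions and Notation}
Define
\[
m=\frac{\gamma}{\gamma+(1-\gamma)\rho^2}\in[1,\gamma],\qquad \chi=\frac{m-1}{\gamma-1}=\frac{m\rho^2}{\gamma},
\]
\[
q=r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma},\qquad \tilde b=b-\Big(1-\frac1\gamma\Big)\Upsilon^\top\Sigma^{-1}\mu .
\]
The function $q$ is the certainty-equivalent return of the myopic portfolio $\Sigma^{-1}\mu/\gamma$.

\begin{definition}\label{def:scalar}
A \emph{scalar market} has an open interval $E\subseteq\RR$ as its state space and satisfies \eqref{eq:corr} and the following conditions.
\begin{itemize}
\item[(i)] The functions $r,\mu,b$ are locally $C^{1,\alpha}$, and $a^2,\Sigma,\Upsilon$ are locally $C^{2,\alpha}$. Moreover $a^2>0$, $\Sigma$ is positive definite, and $Y$ does not leave $E$.
\item[(ii)] $\inf_Eq>0$.
\item[(iii)] The scale function of the diffusion with coefficients $(\tilde b,a)$ maps $E$ onto $\RR$.
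\end{itemize}
\end{definition}

These conditions correspond to Assumptions 3.1, 3.3 and 3.5 of \cite{BL}. That paper also assumes a martingale measure and a finite speed measure for $(\tilde b,a)$. Our guarantee needs neither, and our extremal markets have both.

\begin{definition}
For $K\ge1$, let $\mathcal M_d(K)$ be the class of markets on $E=\RR^d$ that have smooth periodic coefficients and positive definite $aa^\top$ and $\Sigma$, and that satisfy \eqref{eq:corr}, $q>0$ and $\max q\le K\min q$.
\end{definition}

\subsection{The Common Portfolio}
Introduce the linear operator
\[
\cH u=\tfrac12\operatorname{tr}(aa^\top D^2u)+\tilde b\cdot\nabla u-\frac{\gamma-1}{m}\,q\,u .
\]
To each positive $C^2$ function $\psi$ we attach the feedback portfolio
\[
\pi^\psi=\frac1\gamma\Sigma^{-1}\Big(\mu+m\Upsilon\frac{\nabla\psi}{\psi}\Big).
\]

\begin{lemma}\label{lem:psi}
In a scalar market, $\cH\psi=0$ has exactly one positive increasing solution $\psi_+$ and one positive decreasing solution $\psi_-$ with $\psi_\pm(y_0)=1$. Every positive $g\in C^2(E)$ with $\cH g\le0$ satisfies $g\le g(y_0)\max(\psi_+,\psi_-)$.
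\end{lemma}

The common portfolio is $\pi^\circ=\pi^{\psi_++\psi_-}$. It involves neither $\delta$ nor $\beta$.

\section{Main results}\label{sec:main}
Put
\[
\Gamma(\delta)=2^{-\chi}\,m^{-\delta/(\delta-1)} .
\]

\begin{theorem}\label{thm:guar}
In every scalar market, $\Eff(\pi^\circ;\delta,\beta)\ge\Gamma(\delta)$ for all $\delta>\gamma$ and $\beta\ge0$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\cD\subseteq(\gamma,\infty)$ be a non-empty open interval, and let $\beta\ge0$ and $\varepsilon>0$. There is a scalar market with smooth coefficients, satisfying Assumptions 3.1--3.5 of \cite{BL}, in which every portfolio $\pi$ has
\[
\Eff(\pi;\delta,\beta)\le(1+\varepsilon)\,\Gamma(\delta)\qquad\text{for some }\delta\in\cD .
\]
\end{theorem}

The function $\Gamma$ is continuous and non-decreasing. Applying Theorem \ref{thm:sharp} to short intervals at the left endpoint therefore gives the minimax value.

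\begin{corollary}
For $\gamma\le\underline\delta<\overline\delta\le\infty$ and $\beta\ge0$,
\[
\inf_{\text{scalar markets}}\ \sup_\pi\ \inf_{\underline\delta<\delta<\overline\delta}\Eff(\pi;\delta,\beta)=\Gamma(\underline\delta).
\]
For $\rho=1$ and $\underline\delta=\gamma$ the value is $\frac12\gamma^{-\gamma/(\gamma-1)}$, which tends to $1/(2e)$ as $\gamma\downarrow1$.
\end{corollary}

\begin{theorem}\label{thm:multi}
Let $\rho>0$, and let $\cD\subset(\gamma,\infty)$ be a bounded non-empty open interval. There is $C=C(\gamma,\rho,\cD)$ such that, for all $d\ge2$, $\beta\ge0$ and $K\ge e$,
\[
C^{-1}(\log K)^{-\chi/2}\le\inf_{\mathcal M_d(K)}\ \sup_\pi\ \inf_{\delta\in\cD}\Eff(\pi;\delta,\beta)\le C(\log K)^{-\chi/2}.
\]
\end{theorem}

\subsection{The Hamilton-Jacobi-Bellman equation}
With the discount rate restored, the HJB equation of \cite{BL} reads
\begin{equation}\label{eq:HJB}
m\,\frac{\cH g}{g}+T\,g^{-m/T}=\theta\beta .
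\end{equation}
The equation makes sense for every $\theta>0$, with $T=\theta+\gamma-1$.

\begin{lemma}\label{lem:HJB}
Consider a scalar market or a market in $\mathcal M_d(K)$, and fix $\beta\ge0$. For each $\theta>0$, equation \eqref{eq:HJB} has a positive $C^2$ solution $g_\theta$ with
\[
Tg_\theta^{-m/T}\ge\theta\beta+(\gamma-1)\inf q .
\]
In particular, $g_\theta$ is bounded and $\cH g_\theta\le0$. In the periodic case $g_\theta$ can be taken periodic. Then also $Tg_\theta^{-m/T}\le\theta\beta+(\gamma-1)\max q$, and $\theta\mapsto\log g_\theta(y)$ is convex for each $y$.
\end{lemma}

\begin{prop}\label{prop:value}
For $\theta\in(0,1)$ we have $J^*=g_\theta(y_0)^m$, and the policy $(\pi^{g_\theta},g_\theta^{-m/T})$ is optimal.
\end{prop}

Under their assumptions this is the verification theorem of \cite{BL}. We include a short proof because we also need it for $d\ge2$. The point for us is that the functions $g_\theta$ are superharmonic for the same operator $\cH$. We shall see that any superharmonic majorant of $g_\theta$ generates a portfolio whose loss is controlled by the size of the majorant at $y_0$.

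\begin{remark}\label{rem:exact}
Let $\rho>0$. Suppose that two investors with $\delta_1\ne\delta_2$ have the same optimal feedback portfolio, and let $g_1,g_2$ be their solutions of \eqref{eq:HJB}. Then $g_2=Cg_1$ for some $C>0$, so $T_1g_1^{-m/T_1}-T_2(Cg_1)^{-m/T_2}$ is constant. The exponents differ, so $g_1$ is constant, and hence so is $q$. The two portfolios compared in \cite[Figure 2]{BL} are therefore not exactly equal.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Classical models}
The calibrations in \cite{BL} have absolute correlation $0.3$ for Gaussian and fat-tailed excess returns, and $0.5$ for the square-root model. The table lists the guarantee $\Gamma$, rounded down. It applies to every scalar market with the stated correlation.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\rho=0.3$ & $\rho=0.5$ & $\rho=1$\\
\midrule
$\gamma=2$, all $\delta\ge5$ & 0.91 & 0.76 & 0.21\\
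$\gamma=2$, all $\delta>2$ & 0.88 & 0.69 & 0.12\\
$\gamma=4$, all $\delta>4$ & 0.89 & 0.71 & 0.07\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A chain of traps}\label{sec:chain}
This family proves Theorem \ref{thm:sharp}. Fix $N\ge2$ and $\delta_1>\dots>\delta_{2N}$ in $\cD$. The corresponding values of $T$ satisfy $T_1<\dots<T_{2N}$. Define
\begin{equation}\label{eq:alpha}
\alpha_{2N}=-1,\qquad \alpha_{i+1}-\alpha_i=\frac{2m}{T_i+T_{i+1}} .
\end{equation}
For a large parameter $\Lambda$, let $y_i=(-1)^i(1-\Lambda^{-i})$ for $1\le i\le2N+2$. For $1\le i\le 2N$, the $i$-th \emph{trap} $I_i$ is the closed interval with endpoints $y_i$ and $y_i+(-1)^i\Lambda^{-i-1}$. Choose a smooth $w_i\ge0$ supported in $I_i$ with $\int w_i=\Lambda^i$, and put $t_i=\Lambda^{\alpha_i}$. Finally let $w_0=1$ and $t_0=e^{-\Lambda}$.

Take $E=(-1,1)$ and $y_0=0$, and one risky asset with $dR=dZ$ and $d\langle Z,W\rangle=\rho\,dt$. With $\varphi(y)=1-y^2$, set
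\begin{equation}\label{eq:chain}
\frac{2}{a^2}=\sum_{i=0}^{2N}t_iw_i,\qquad b=a^2\frac{\varphi'}{\varphi},\qquad r=\frac{m}{\gamma-1}\,\frac{a^2}{\varphi}.
\end{equation}
The function $a>0$ is smooth, bounded and bounded away from zero, so $\inf q=\inf r>0$. The scale density $\varphi^{-2}$ is not integrable at either endpoint, while the speed density $2\varphi^2/a^2$ is integrable. The measure $\PP$ is itself a martingale measure. All assumptions of \cite{BL} therefore hold.

A direct computation gives, for $v\in C^2(E)$,
\begin{equation}\label{eq:conj}
\cH(v/\varphi)=\frac{a^2v''}{2\varphi}.
\end{equation}
Hence $\psi_\pm=1/(1\mp y)$ and $\pi^\circ=\pi^{1/\varphi}$.

Later traps are harder to reach, but they hold the state for longer and at lower interest rates. The choice \eqref{eq:alpha} makes trap $i$ the dominant risk for investor $i$. The proof explains both factors of $\Gamma$. The factor $2^{-\chi}$ arises because the fund must insure both ends of $E$. The factor $m^{-\delta/(\delta-1)}$ arises because the fund must bet that the state will leave trap $i$, whereas investor $i$ wants to be paid while it stays there. Her position resembles that of a consumer without annuities in Yaari's model \cite{Ya}.

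\subsection{A two-factor market}\label{sec:plane}
This family proves the upper bound in Theorem \ref{thm:multi}. Take $n=d$, $dR=dZ$ and $d\langle Z,W\rangle=\rho\,\mathrm{Id}\,dt$. Let $dY=a(Y)\,dW$ with $a$ scalar and $y_0=0$. The functions $a$ and $r$ depend only on the first two coordinates, so we suppress the others. They have period $4$, and we describe them on $[-2,2]^2$.

Choose $T_0$ and $h>0$ so that every $T\in[T_0,T_0+h]$ corresponds to some $\delta\in\cD$. For $0\le j\le N$ set
\[
T_j=T_0+\frac{jh}{N},\qquad r_j=(1+\beta)e^{N(N-j)},\qquad p_j=\exp\Big(-\frac Nm\sum_{k=1}^jT_k\Big).
\]
For $N\ge N_0(\gamma,\rho)$ we have $\sum_{j\ge1}p_j<1$. The unit circle then contains disjoint closed arcs $U_1,\dots,U_N$ of normalised lengths $p_1,\dots,p_N$. Let $U_j'$ be the middle half of $U_j$. Choose a smooth periodic $r$ with $r_N\le r\le r_0$ such that:
\begin{itemize}
\item on the unit circle, $r\ge r_j$ on $U_j$ and $r=r_0$ outside the arcs;
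\item $r=r_j$ on a neighbourhood of $\{sy:y\in U_j',\ 3/4\le s\le1\}$.
\end{itemize}
Let $a>0$ be smooth and radial, equal to $\Lambda$ for $|y|\le\ell$ and to $1/\Lambda$ for $|y|\ge\ell+1/\Lambda$. The radius $\ell\in(3/4,1)$ and the large number $\Lambda$ are chosen in the proof of Lemma \ref{lem:plane}.

This market belongs to $\mathcal M_d(e^{N^2})$. Its state variable is reversible, so \eqref{eq:HJB} retains the variational structure used in \cite{BL}.

\section{Verification}\label{sec:ver}
We first bound the efficiency of portfolios generated by majorants, which gives both guarantees. We then bound the efficiency of arbitrary portfolios in the two examples.

\subsection{The guarantees}
We say that a positive process $P$ has \emph{drift rate} $f$ if $P_t\exp(-\int_0^tf(Y_s)\,ds)$ is a local martingale.

\begin{lemma}\label{lem:drift}
Let $\psi$ and $u$ be positive $C^2$ functions, and let $G$ be the fund value of $\pi^\psi$.
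\begin{itemize}
\item[(i)] The process $G^{1-\gamma}(\psi^{m-1}u)(Y)$ has drift rate $(m-1)\cH\psi/\psi+\cH u/u$.
\item[(ii)] The process
\[
D^\psi_t=G_t^{1-\gamma}\Big(\frac{\psi(Y_t)}{\psi(y_0)}\Big)^m\exp\Big(-m\int_0^t\frac{\cH\psi}{\psi}(Y_s)\,ds\Big)
\]
is a local martingale, and so is $D^\psi G^\pi/G$ for every portfolio $\pi$.
\item[(iii)] Let $\tau$ be the exit time of $Y$ from a domain with compact closure in $E$. Then $d\QQ=D^\psi_\tau\,d\PP$ defines a probability. Under $\QQ$ and up to $\tau$, the state has drift $\tilde b+aa^\top\nabla\psi/\psi$, and $G^\pi/G$ is a local martingale. Here $\psi$ need only be defined on the closure of the domain.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:bounds}
\begin{itemize}
\item[(i)] Let $\psi$ and $u$ be positive $C^2$ functions, and put $f=\psi^{m-1}u$. If
\[
(m-1)\frac{\cH\psi}{\psi}+\frac{\cH u}{u}+Tf^{-1/T}\le\theta\beta,
\]
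then the policy $(\pi^\psi,f^{-1/T})$ has cost at most $f(y_0)$.
\item[(ii)] For every policy and every progressively measurable, locally integrable $\eta\ge0$,
\[
J_0^{\pi,l}\ge\EE\int_0^\infty\omega_tc_t^{1-\gamma}\,dt,\qquad \omega_t=\eta_t^{1-\theta}\exp\Big(-\theta\beta t-(1-\theta)\int_0^t\eta_s\,ds\Big).
\]
\item[(iii)] Let $z$ be as in \eqref{eq:z}. If $M\ge0$ is a continuous local supermartingale on $[\tau,\tau')$, then $\EE[\int_\tau^{\tau'}M_tz_t\,dt\mid\cF_\tau]\le M_\tau$. The same statement holds under any equivalent probability.
\end{itemize}
\end{lemma}

\begin{prop}\label{prop:major}
If $\psi\in C^2(E)$ satisfies $\psi\ge g_\theta$ and $\cH\psi\le0$, then
\[
\Eff(\pi^\psi;\delta,\beta)\ge m^{-\delta/(\delta-1)}\Big(\frac{g_\theta(y_0)}{\psi(y_0)}\Big)^{\chi}.
\]
\end{prop}

\begin{proof}
Write $g=g_\theta$ and take $u=m^Tg$. Since $m\ge1$, we have $f=\psi^{m-1}u\ge m^Tg^m$. Therefore
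\[
(m-1)\frac{\cH\psi}{\psi}+\frac{\cH u}{u}+Tf^{-1/T}\le\frac{\cH g}{g}+\frac Tmg^{-m/T}=\frac{\theta\beta}{m}\le\theta\beta .
\]
Lemma \ref{lem:bounds}(i) and Proposition \ref{prop:value} give $J^{\pi^\psi}/J^*\le m^T(\psi(y_0)/g(y_0))^{m-1}$. The claim follows because $T/(\gamma-1)=\delta/(\delta-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guar}]
By Lemmas \ref{lem:psi} and \ref{lem:HJB}, the function $\psi=g_\theta(y_0)(\psi_++\psi_-)$ dominates $g_\theta$. It generates $\pi^\circ$, and $\psi(y_0)=2g_\theta(y_0)$. Apply Proposition \ref{prop:major}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:multi}]
As $\cD$ is bounded, its investors have $\theta\in[\theta_0,1]$ for some $\theta_0>0$. By Lemma \ref{lem:HJB}, the function
\[
H(\theta)=\log g_\theta(y_0)+\frac Tm\log\big(\beta+(\gamma-1)\min q\big)
\]
is convex, and $|H|=O(\log K)$ on $[\theta_0/2,2]$. All implied constants depend only on $\gamma$, $\rho$ and $\theta_0$. The slopes of $H$ on $[\theta_0,1]$ are thus $O(\log K)$.

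Let $s=\sqrt{\log K}$. Cut $[\theta_0,1]$ at the multiples of $1/s$ and at the points where the slope of $H$ first reaches a multiple of $s$. This produces $O(s)$ nodes $\theta_j$, including the endpoints. Each piece has length at most $1/s$, and the slope varies by at most $s$ in its interior. On each piece, the chord of $\theta\mapsto\log g_\theta(y_0)$ therefore exceeds that function by at most $1$. For every $y$, the function $\theta\mapsto\log g_\theta(y)$ lies below its own chord. Subtracting, we obtain
\[
\frac{g_\theta}{g_\theta(y_0)}\le e\max_j\frac{g_{\theta_j}}{g_{\theta_j}(y_0)}\le e\,\Psi,\qquad \Psi=\sum_j\frac{g_{\theta_j}}{g_{\theta_j}(y_0)} .
\]
Now $\cH\Psi\le0$ and $\Psi(y_0)=O(s)$. Proposition \ref{prop:major}, with $\psi=e\,g_\theta(y_0)\Psi$, shows that $\pi^\Psi$ has efficiency at least $C^{-1}s^{-\chi}$ for every $\delta\in\cD$.
\end{proof}

\subsection{Sharpness}
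Consider the market of Section \ref{sec:chain}. A subscript $i$ refers to the investor $\delta_i$. The symbol $o(1)$ denotes deterministic quantities that vanish as $\Lambda\to\infty$, with the other parameters fixed, \emph{uniformly over policies}.

For $1\le k\le N+1$, let $\tau_k$ be the exit time of $Y$ from $(y_{2k-1},y_{2k})$. Define $\QQ$ by Lemma \ref{lem:drift}(iii) with $\psi=1/\varphi$ and $\tau=\tau_{N+1}$. Given a portfolio $\pi$, put $\xi=G^\pi/G^{\pi^\circ}$. Up to $\tau_{N+1}$, both $Y$ and $\xi$ are $\QQ$-local martingales, and $d\langle\log\xi\rangle=(\pi-\pi^\circ)^2dt$. Set
\[
S_i=(2\Lambda^{-i})^m(T_it_i)^{T_i}.
\]

\begin{lemma}\label{lem:free}
We have $\EE^\QQ[\tau_{N+1}]=o(1)$, and $J_i^*\le(1+o(1))\,2^{-m}m^{-T_i}S_i$ for $1\le i\le2N$.
\end{lemma}

\begin{lemma}\label{lem:fund}
Fix $\lambda>1$, $L>0$ and $1\le k\le N$. Let $\hat\tau_k=\inf\{t\ge\tau_k:\xi_t\ge\lambda\xi_{\tau_k}\}\wedge\tau_{k+1}$. For $i\in\{2k-1,2k\}$,
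\[
J_i^\pi\ge(1-o(1))\,\lambda^{1-\gamma}S_i\,\EE^\QQ\big[e^{-\beta\tau_k}\xi_{\tau_k}^{1-\gamma}P_k^\gamma\,;\,Y_{\tau_k}=y_i\big],
\]
where $P_k=\big(1-e^{-L/\gamma}-e^L\,\QQ(\hat\tau_k<\tau_{k+1}\mid\cF_{\tau_k})-o(1)\big)^+$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put
\[
\vartheta_i=\Big(\frac{\Gamma(\delta_i)}{\Eff(\pi;\delta_i,\beta)}\Big)^{\gamma-1}=2^{1-m}m^{-T_i}\frac{J_i^\pi}{J_i^*}.
\]
We must choose $N$ and $\Lambda$ so that $\max_i\vartheta_i\ge(1+\varepsilon)^{1-\gamma}$ for every $\pi$. It suffices to consider portfolios with $\max_i\vartheta_i\le1$. The events $\{Y_{\tau_k}=y_{2k-1}\}$ and $\{Y_{\tau_k}=y_{2k}\}$ are complementary, so the two lemmas give
\begin{equation}\label{eq:pair}
\frac{\vartheta_{2k-1}+\vartheta_{2k}}2\ge(1-o(1))\,\lambda^{1-\gamma}\,\EE^\QQ\big[e^{-\beta\tau_k}\xi_{\tau_k}^{1-\gamma}P_k^\gamma\big].
\end{equation}

\emph{Step 1 (The last two investors keep $\pi$ close to $\pi^\circ$).}
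Use \eqref{eq:pair} with $k=N$, $L=\gamma$ and $\lambda=10e^\gamma$. By the maximal inequality for positive supermartingales, the conditional probability in $P_N$ is at most $1/\lambda$. For large $\Lambda$ we thus have $P_N\ge1/2$, and
\[
\EE^\QQ\big[e^{-\beta\tau_N}\xi_{\tau_N}^{1-\gamma}\big]\le C_1,
\]
where $C_1$ depends only on $\gamma$. Since $\log x\le x$ and $\beta\EE^\QQ[\tau_N]\le1$ for large $\Lambda$, it follows that $\EE^\QQ[-\log\xi_{\tau_N}]\le(C_1+1)/(\gamma-1)$.

Let $\tau\le\tau_N$ be a stopping time for which $\int_0^\tau(\pi-\pi^\circ)^2dt$ is bounded. The supermartingale property and Jensen's inequality give
\[
\tfrac12\,\EE^\QQ\int_0^\tau(\pi-\pi^\circ)^2dt=\EE^\QQ[-\log\xi_\tau]\le\EE^\QQ[-\log\xi_{\tau_N}].
\]
By monotone convergence,
\begin{equation}\label{eq:energy}
\EE^\QQ\int_0^{\tau_N}(\pi-\pi^\circ)^2dt\le C_2:=\frac{2(C_1+1)}{\gamma-1}.
\end{equation}
The constant $C_2$ does not depend on $N$.

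\emph{Step 2 (Some earlier investor bears the full loss).}
By \eqref{eq:energy}, there is $k\le N-1$ with $\EE^\QQ\int_{\tau_k}^{\tau_{k+1}}(\pi-\pi^\circ)^2dt\le C_2/(N-1)$. Now let $\lambda>1$ and $L>0$ be arbitrary. On $\{\hat\tau_k<\tau_{k+1}\}$, the martingale part of $\log(\xi/\xi_{\tau_k})$ reaches $\log\lambda$. Doob's inequality yields
\[
\QQ(\hat\tau_k<\tau_{k+1})\le\frac{C_2}{(N-1)\log^2\lambda}.
\]
H\"older's inequality and $\EE^\QQ[\xi_{\tau_k}]\le1$ show that the expectation in \eqref{eq:pair} is at least $\big(\EE^\QQ[e^{-\beta\tau_k/\gamma}P_k]\big)^\gamma$. As $\EE^\QQ[\tau_k]=o(1)$, we conclude that
\[
\max_i\vartheta_i\ge\lambda^{1-\gamma}\bigg[\Big(1-e^{-L/\gamma}-\frac{e^LC_2}{(N-1)\log^2\lambda}\Big)^+\bigg]^\gamma-o(1).
\]
Choose $\lambda$ close to $1$ and $L$ large, then $N$ large, and finally $\Lambda$ large. The right-hand side then exceeds $(1+\varepsilon)^{1-\gamma}$. None of these choices depends on $\pi$.
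\end{proof}

\begin{remark}
If $\rho>0$, the myopic portfolio has no positive guarantee. In the market \eqref{eq:chain} it is $\pi=0$. If its efficiency stayed bounded away from zero, Step 1 would give \eqref{eq:energy} with another constant. But $(\pi^\circ)^2=4\chi^2a^2y^2/\varphi^2$, so by It\^o's formula the left-hand side equals $8\chi^2\,\EE^\QQ[v(Y_{\tau_N})]$, where $v''=y^2/\varphi^2$ and $v(0)=v'(0)=0$. This tends to infinity with $\Lambda$.
\end{remark}

\begin{lemma}\label{lem:plane}
There is $C=C(\gamma,\rho,\cD)$ with the following property. For each $N\ge N_0$, the parameters $\ell$ and $\Lambda$ of Section \ref{sec:plane} can be chosen so that every portfolio satisfies $\sum_{j=1}^NJ_j^\pi/J_j^*\ge N^m/C$. Here $j$ refers to the investor with $T=T_j$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:multi}]
Take $N=\lfloor\sqrt{\log K}\rfloor$. If $N<N_0$, the bound $\Eff\le1$ suffices. Otherwise, by Lemma \ref{lem:plane}, every portfolio has $J_j^\pi/J_j^*\ge N^{m-1}/C$ for some $j$. That investor has efficiency at most $C^{1/(\gamma-1)}N^{-\chi}$.
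\end{proof}

\section{Conclusion}\label{sec:con}
For $1<\gamma<\delta$, the rule that portfolios may ignore the EIS has an exact worst-case price. In the scalar markets considered here, one explicit fund secures the fraction $2^{-\chi}m^{-\delta/(\delta-1)}$ of certainty-equivalent wealth, and no larger fraction can be promised. The price is modest when returns are weakly correlated with the state and large when the state is nearly spanned. Knowing that $\delta$ lies in a short interval does not reduce it. With a second factor and non-zero correlation the uniform guarantee disappears, although in periodic markets it decays only as a power of $\log K$.

The extremal markets are not calibrated, and losses in a given model can be much smaller. We have not treated $\gamma<1$ or $\delta\le\gamma$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Pass to the scale coordinate $x\in\RR$, and let $x_0$ correspond to $y_0$. Then $\cH u$ is a positive multiple of $u''-ku$ for a continuous $k>0$. The existence of $\psi_+$ is classical: it is the limit of the solutions with $u(-j)=0$ and $u(x_0)=1$ as $j\to\infty$.

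Let $g>0$ satisfy $g''\le kg$. The Wronskian $\mathcal W=g'\psi_+-g\psi_+'$ is non-increasing. Suppose that $\mathcal W(x_1)>0$. Then
\[
(g/\psi_+)'=\mathcal W/\psi_+^2\ge\mathcal W(x_1)/\psi_+(x_1)^2\qquad\text{on }(-\infty,x_1],
\]
so $g$ is negative far to the left, a contradiction. Hence $g/\psi_+$ is non-increasing, and $g\le g(x_0)\psi_+$ to the right of $x_0$. Applying this monotonicity to two increasing solutions, in both orders, proves uniqueness. The argument for $\psi_-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:HJB}]
For $w=\log g$, equation \eqref{eq:HJB} becomes
\begin{equation}\label{eq:log}
\tfrac12\operatorname{tr}(aa^\top D^2w)+\tilde b\cdot\nabla w+\tfrac12|a^\top\nabla w|^2+\frac Tme^{-mw/T}-\frac{\theta\beta+(\gamma-1)q}{m}=0 .
\end{equation}
Call $w$ a supersolution if the left-hand side is non-positive, and a subsolution if it is non-negative. The exponential term is strictly decreasing in $w$. A subsolution minus a supersolution therefore cannot have a positive interior maximum. The constant $M$ defined by $TM^{-m/T}=\theta\beta+(\gamma-1)\inf q$ gives the supersolution $\log M$.

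In the periodic case, replacing $\inf q$ by $\max q$ gives a constant subsolution. The method of sub- and supersolutions yields a periodic solution between the two constants. The map $(w,T)\mapsto Te^{-mw/T}$ is jointly convex, and $T$ is affine in $\theta$. A convex combination of solutions of \eqref{eq:log} is thus a supersolution for the same combination of the parameters $\theta$. Comparison gives the convexity in $\theta$.

In the scalar case, exhaust $E$ by compact intervals and solve \eqref{eq:HJB} on each with boundary value $M$. Small constants are subsolutions on a compact interval, so we obtain solutions $0<g^{(j)}\le M$. Fix a compact interval, and let $\phi$ be the positive principal Dirichlet eigenfunction of $\cH$ on it. For small $\epsilon$, the function $\log(\epsilon\phi)$ is a subsolution that tends to $-\infty$ at the endpoints. Hence $g^{(j)}\ge\epsilon\phi$ for all large $j$. Interior estimates now give a subsequence that converges in $C^2_{\rm loc}$ to a solution with $0<g\le M$.
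\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Write $v=\nabla\psi/\psi$, $\langle x,x'\rangle=x^\top aa^\top x'$ and $\mathcal L=\cH+(\gamma-1)q/m$. From \eqref{eq:corr} and $(\gamma-1)m\rho^2/\gamma=m-1$ we get, for $\pi=\pi^\psi$,
\[
r+\pi^\top\mu-\frac\gamma2\pi^\top\Sigma\pi=q-\frac{m^2\rho^2}{2\gamma}\langle v,v\rangle,\qquad b+(1-\gamma)\Upsilon^\top\pi=\tilde b-(m-1)aa^\top v .
\]
By It\^o's formula, $G^{1-\gamma}f(Y)$ has drift rate
\[
-(\gamma-1)q+\frac{m(m-1)}2\langle v,v\rangle-(m-1)\Big\langle v,\frac{\nabla f}f\Big\rangle+\frac{\mathcal Lf}{f}.
\]
For $f=\psi^{m-1}u$ we have $\nabla f/f=(m-1)v+\nabla u/u$ and
\[
\frac{\mathcal Lf}f=(m-1)\frac{\mathcal L\psi}\psi+\frac{\mathcal Lu}u+\frac{(m-1)(m-2)}2\langle v,v\rangle+(m-1)\Big\langle v,\frac{\nabla u}u\Big\rangle .
\]
The quadratic terms cancel, which proves (i).

Taking $u=\psi$ shows that $D^\psi$ is a local martingale. For any $\pi$, the relative drift of $D^\psi G^\pi/G$ is $(\pi-\pi^\psi)^\top(\mu-\gamma\Sigma\pi^\psi+m\Upsilon v)=0$. This proves (ii).

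Up to $\tau$ all coefficients are bounded, so $D^\psi_{\cdot\wedge\tau}$ is a martingale. By Girsanov's theorem, the new drift of $Y$ is
\[
b+(1-\gamma)\Upsilon^\top\pi^\psi+m\,aa^\top v=\tilde b+aa^\top v .
\]
A non-degenerate diffusion with bounded coefficients leaves a bounded domain almost surely. Hence $\tau<\infty$ and $\EE[D^\psi_t;\tau>t]\to0$, so $\EE[D^\psi_\tau]=1$. The rest of (iii) follows from (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounds}]
(i) Let $l=f^{-1/T}$, let $X=G^{\pi^\psi}e^{-\int l\,ds}$ be the wealth, and put $\Phi_t=e^{-\theta\beta t}X_t^{1-\gamma}f(Y_t)$. By Lemma \ref{lem:drift}(i) and the hypothesis, the drift rate of $\Phi$ is at most $(\gamma-1)l-Tl=-\theta l$. With $c=lX$, direct substitution gives
\[
\theta e^{-\beta t}c^{1-\delta}\Phi^{1-1/\theta}=\theta l\Phi .
\]
The process $\Phi+\int\theta l\Phi\,dt$ is a non-negative local supermartingale, hence a supermartingale. So $\Phi$ satisfies \eqref{eq:J}, and minimality gives $J_0\le\Phi_0$.

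(ii) We may assume that $J_0<\infty$. Then $c>0$ and $0<J<\infty$ almost everywhere. Let $F_t$ be the integrand in \eqref{eq:J}, so that $J+\int F\,dt$ is a supermartingale. Put $B_t=\exp(-(1-\theta)\int_0^t\eta_s\,ds)$. Integration by parts shows that
\[
B_tJ_t+\int_0^tB_s\big(F_s+(1-\theta)\eta_sJ_s\big)\,ds
\]
is a non-negative local supermartingale, so its expectation is at most $J_0$. The weighted arithmetic-geometric mean inequality gives $F_t+(1-\theta)\eta_tJ_t\ge e^{-\theta\beta t}c_t^{1-\gamma}\eta_t^{1-\theta}$, and the claim follows.

(iii) The process $M_t(1-\int_\tau^tz_s\,ds)+\int_\tau^tM_sz_s\,ds$ is a non-negative local supermartingale that starts at $M_\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Write $g=g_\theta$ and $l^*=g^{-m/T}$, and let $G^*$, $z^*$ and $c^*$ belong to the policy $(\pi^g,l^*)$. Lemma \ref{lem:bounds}(i) with $\psi=u=g$ bounds the cost of this policy by $g(y_0)^m$.

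The process $D=D^g$ is a martingale. In the periodic case its volatility is bounded. In the scalar case, the diffusion with drift $\tilde b+a^2g'/g$ has the scale density of $(\tilde b,a)$ divided by $g^2$. Since $g$ is bounded, this diffusion does not explode. By Lemma \ref{lem:drift}(iii), $\EE[D_t;\tau>t]\to1$ as the domain increases to $E$, so $\EE[D_t]=1$. Because $\inf l^*>0$, it follows that $\EE\int_0^\infty D_tz_t^*\,dt=1$.

Now take any policy, and apply Lemma \ref{lem:bounds}(ii) with $\eta=l^*(Y)$. By \eqref{eq:HJB}, $\omega\,(c^*)^{-\gamma}=g(y_0)^mD/G^*$. Convexity gives $c^{1-\gamma}\ge(c^*)^{-\gamma}(\gamma c^*-(\gamma-1)c)$. Therefore
\[
\frac{J_0^{\pi,l}}{g(y_0)^m}\ge\gamma\,\EE\int_0^\infty Dz^*\,dt-(\gamma-1)\,\EE\int_0^\infty\frac{DG^\pi}{G^*}z\,dt\ge1,
\]
where the last step uses Lemmas \ref{lem:drift}(ii) and \ref{lem:bounds}(iii).
\end{proof}

The next two proofs use the potentials
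\[
u_i(y)=\int_{-1}^1\frac{(1+x\wedge y)(1-x\vee y)}2\,w_i(x)\,dx,\qquad 0\le i\le2N,
\]
which satisfy $u_i''=-w_i$. The kernel is at most $\min(1-|x|,1-|y|)$, so $0\le u_i\le1$. For $i\ge1$ the formula also gives
\begin{equation}\label{eq:u}
u_i(0)\le\tfrac12,\qquad \min_{I_i}u_i=1-o(1),\qquad u_i(y)\le\Lambda^i(1-|y|).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:free}]
By \eqref{eq:chain}, the process $t+\sum_jt_ju_j(Y_t)$ is a $\QQ$-local martingale up to $\tau_{N+1}$. For every stopping time $\tau\le\tau_{N+1}$, we obtain
\begin{equation}\label{eq:time}
\EE^\QQ[\tau_{N+1}-\tau\mid\cF_\tau]\le\sum_jt_j=o(1).
\end{equation}
This proves the first claim.

Fix $i$, and write $T=T_i$ and $\nu=m/T$. Put $\varphi_0=1$ and $\varphi_j=2\Lambda^{-j}$ for $j\ge1$, so that $\varphi\le\varphi_j$ on the support of $w_j$. By \eqref{eq:alpha}, the sequence $j\mapsto T\alpha_j-mj$ has increments
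\[
m\Big(\frac{2T_i}{T_j+T_{j+1}}-1\Big).
\]
These are positive for $j<i$ and negative for $j\ge i$. Together with $t_0=e^{-\Lambda}$, this shows that
\[
\epsilon_j:=\frac{t_j\varphi_j^\nu}{t_i\varphi_i^\nu}=o(1)\qquad(0\le j\le2N,\ j\ne i).
\]

Consider $\bar g=(m^{-T}S_i)^{1/m}v/\varphi$ for a positive $C^2$ function $v$. By \eqref{eq:conj}, the inequality $m\cH\bar g/\bar g+T\bar g^{-\nu}\le0$ is equivalent to
\[
-v''\ge\frac{2}{a^2t_i}\Big(\frac{\varphi}{\varphi_i}\Big)^\nu v^{1-\nu}.
\]
A sufficient condition is
\begin{equation}\label{eq:v}
-v''\ge\Big(w_i+\sum_{j\ne i}\epsilon_jw_j\Big)v^{1-\nu}.
\end{equation}
For $s,s'>0$, take $v=(1+s)u_i+s'(1+\sum_{j\ne i}u_j)$. Then $-v''=(1+s)w_i+s'\sum_{j\ne i}w_j$.

On $I_i$ we have $|v-(1+s)|\le(2N+1)s'+o(1)$. Since $(1+s)^{1-\nu}<1+s$, we get $v^{1-\nu}\le1+s$ there once $s'$ is small and $\Lambda$ is large. On all of $E$, the function $v$ lies between positive constants that do not depend on $\Lambda$. Hence $\epsilon_jv^{1-\nu}\le s'$ for large $\Lambda$, and \eqref{eq:v} holds.

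Lemma \ref{lem:bounds}(i) with $\psi=u=\bar g$ now gives
\[
J_i^*\le m^{-T}S_i\Big(\frac{1+s}2+(2N+1)s'\Big)^m
\]
for large $\Lambda$. Both $s$ and $s'$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fund}]
Write $T=T_i$, and fix a consumption policy with finite cost. Let $\EE_k$ denote $\EE^\QQ[\,\cdot\mid\cF_{\tau_k}]$. All conditional estimates below are made on $\{Y_{\tau_k}=y_i\}$. Define the clock
\[
A_t=\int_0^t\tfrac12(a^2w_i)(Y_s)\,ds .
\]
It runs only while $Y\in I_i$, it has $A_{\tau_k}=0$, and its rate satisfies $\dot A\le1/t_i$. Under $\QQ$, the process $u_i(Y)+A$ is a local martingale up to $\tau_{N+1}$.

\emph{Step 1 (A linear lower bound).}
Apply Lemma \ref{lem:bounds}(ii) with $\eta=\dot A/T$, and keep only the times in $[\tau_k,\hat\tau_k]$. We have $(G^\pi)^{1-\gamma}=D^{1/\varphi}\xi^{1-\gamma}\varphi(Y)^m$, and $\varphi\ge(1-o(1))2\Lambda^{-i}$ on $I_i$. Therefore
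\begin{equation}\label{eq:step1}
J_0^{\pi,l}\ge(1-o(1))(2\Lambda^{-i})^m\lambda^{1-\gamma}\,\EE^\QQ\Big[\xi_{\tau_k}^{1-\gamma}\,\EE_k\int_{\tau_k}^{\hat\tau_k}\omega z^{1-\gamma}dt\,;\,Y_{\tau_k}=y_i\Big].
\end{equation}

\emph{Step 2 (Withdrawals cannot anticipate the exit).}
The process $e^Au_i(Y)$ has drift $e^A(u_i-1)\,dA\le0$. Lemma \ref{lem:bounds}(iii) and \eqref{eq:u} give
\[
\EE_k\int_{\tau_k}^{\hat\tau_k}e^{A_t}\one_{\{Y_t\in I_i\}}z_t\,dt\le1+o(1).
\]
Since $1-\theta=\gamma-T$ and $\eta\le1/(Tt_i)$, we also have
\[
\omega_t^{1/\gamma}e^{(1-1/\gamma)A_t}\ge(Tt_i)^{T/\gamma}e^{-\beta t/\gamma}e^{(1-1/T)A_t}\eta_t .
\]
Put $F(x)=T^{-1}\int_0^{x\wedge L}e^{(1-1/T)s}ds$, so that $0\le F\le e^L$. H\"older's inequality, applied to the product $(\omega z^{1-\gamma})^{1/\gamma}(e^Az\one_{\{Y\in I_i\}})^{1-1/\gamma}$, yields
\begin{equation}\label{eq:step2}
\EE_k\int_{\tau_k}^{\hat\tau_k}\omega z^{1-\gamma}dt\ge(1-o(1))(Tt_i)^T\Big(\EE_k\big[e^{-\beta\hat\tau_k/\gamma}F(A_{\hat\tau_k})\big]\Big)^\gamma .
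\end{equation}

\emph{Step 3 (The clock is almost exponential).}
Let $\Theta(x)=e^x(e^{-x/T}-e^{-L/T})^+$, so that $\Theta'=\Theta-F'$ away from $L$. The bounded process $F(A)+\Theta(A)u_i(Y)$ has drift
\[
(F'-\Theta)(A)\,(1-u_i(Y))\,dA .
\]
This drift vanishes once $A>L$, so its total variation is $o(1)$ by \eqref{eq:u}. Moreover $u_i(y_i)=1-o(1)$ and $u_i(Y_{\tau_{k+1}})\le1/\Lambda$. As $T<\gamma$, it follows that
\[
\EE_k[F(A_{\tau_{k+1}})]\ge\Theta(0)-o(1)\ge1-e^{-L/\gamma}-o(1).
\]
Replacing $\tau_{k+1}$ by $\hat\tau_k$ lowers the left-hand side by at most $e^L\,\QQ(\hat\tau_k<\tau_{k+1}\mid\cF_{\tau_k})$. By \eqref{eq:time}, inserting the factor $e^{-\beta(\hat\tau_k-\tau_k)/\gamma}$ lowers it by at most $o(1)$. The conditional expectation on the right of \eqref{eq:step2} is thus at least $e^{-\beta\tau_k/\gamma}P_k$. Substitute this into \eqref{eq:step1} and take the infimum over $l$.
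\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
Constants $C$ depend only on $\gamma$, $\rho$ and $\cD$, and may change from line to line.

\emph{Step 1 (The optimal costs).}
Fix $1\le i\le N$ and write $T=T_i$. Let $f_i=(T/((\gamma-1)r))^{T/m}$, and let $\bar f_i$ be its average over the unit circle. The definitions of $p_j$ and $r_j$ give
\[
\frac{p_jr_j^{-T/m}}{p_ir_i^{-T/m}}=\exp\Big(-\frac h{2m}(j-i)(j-i+1)\Big),\qquad 0\le j\le N .
\]
The term $j=0$ accounts for the complement of the arcs, since $p_0=1$. Summing over $j$ shows that $\bar f_i\le Cp_ir_i^{-T/m}$.

On the closed unit disc, let $\bar g_i$ be the harmonic extension of the boundary values $2f_i$, plus $\bar f_i(1-|y|^2)$. Then $\Delta\bar g_i=-4\bar f_i$ and $\bar g_i(0)=3\bar f_i$. Extend $\bar g_i$ to a smooth periodic function with $\bar g_i>f_i$ for $|y|\ge1$. By continuity, there is $\ell\in(3/4,1)$ such that $\bar g_i>f_i$ for $|y|\ge\ell$ and all $i$. These choices do not depend on $\Lambda$. Now
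\[
m\frac{\cH\bar g_i}{\bar g_i}+T\bar g_i^{-m/T}=\frac{ma^2\Delta\bar g_i}{2\bar g_i}+T\big(\bar g_i^{-m/T}-f_i^{-m/T}\big).
\]
For $|y|\le\ell$, the first term tends to $-\infty$ uniformly as $\Lambda\to\infty$. For $\ell\le|y|\le1$, both terms are negative. For $|y|\ge1$, the first term tends to zero uniformly and the second is bounded above by a negative constant. For large $\Lambda$, Lemma \ref{lem:bounds}(i) therefore gives
\begin{equation}\label{eq:planefree}
J_i^*\le Cp_i^mr_i^{-T_i}.
\end{equation}

\emph{Step 2 (The cost under a given fund).}
Let $\tau$ be the first time that $|Y|=\ell$, and let $B_j=\{Y_\tau\in\ell U_j'\}$. On $B_j$, we have $r=r_j$ in a ball about $Y_\tau$ whose radius does not depend on $\Lambda$. The state is a time-changed Brownian motion. Its exit time from that ball is at least $\Lambda^2$ times the time that the Brownian motion spends in $\{|y|\ge\ell+1/\Lambda\}$ before exiting. This occupation time increases with $\Lambda$ to an almost surely positive limit, and its law does not depend on $Y_\tau$. So for large $\Lambda$, with conditional probability at least $3/4$ given $\cF_\tau$, we have $r(Y)=r_j$ throughout $[\tau,\tau+1/r_j]$.

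The discounted fund is a positive local martingale. With conditional probability at least $3/4$, it never exceeds four times its value at $\tau$ after that time. On $B_j$ we thus have $G^\pi\le4eG^\pi_\tau$ throughout $[\tau,\tau+1/r_j]$ with conditional probability at least $1/2$.

Use Lemma \ref{lem:bounds}(ii) with $\eta=r_j\one_{B_j}\one_{[\tau,\tau+1/r_j]}$. Since $r_j\ge\beta$, we have $\omega\ge e^{-2}e^{-\beta\tau}r_j^{1-\theta}$ wherever $\eta>0$. Jensen's inequality and \eqref{eq:z} give $\int_\tau^{\tau+1/r_j}z^{1-\gamma}dt\ge r_j^{-\gamma}$. Consequently
\begin{equation}\label{eq:planefund}
J_j^\pi\ge C^{-1}r_j^{-T_j}\,\EE\big[e^{-\beta\tau}(G_\tau^\pi)^{1-\gamma};B_j\big].
\end{equation}

\emph{Step 3 (One fund cannot insure every arc).}
Let $\psi$ solve $\Delta\psi=0$ in $\{|y|<\ell\}$ with smooth positive boundary values. Choose these values equal to $1/p_j$ on $\ell U_j'$, at most $1/p_j$ on $\ell U_j$, and equal to $1$ elsewhere. Then $N/2\le\psi(0)\le N+1$.

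Define $\QQ$ from $\psi$ and $\tau$ by Lemma \ref{lem:drift}(iii). Put $\xi=G^\pi/G^{\pi^\psi}$ and $B=\bigcup_jB_j$. Under $\QQ$ and up to $\tau$, the state is the Doob $\psi$-transform of Brownian motion, run at speed $\Lambda^2$. Hence
\[
\QQ(B)=\frac{N}{2\psi(0)}\ge\frac14,
\]
and $\tau\to0$ in $\QQ$-probability as $\Lambda\to\infty$.

In the disc, $m\cH\psi/\psi=-(\gamma-1)r$. Combining \eqref{eq:planefree} and \eqref{eq:planefund}, and then using H\"older's inequality with $\EE^\QQ[\xi_\tau]\le1$, we obtain
\begin{align*}
C\sum_{j=1}^N\frac{J_j^\pi}{J_j^*}&\ge\EE\big[e^{-\beta\tau}(G_\tau^\pi)^{1-\gamma}\psi(Y_\tau)^m;B\big]\\
&\ge\psi(0)^m\,\EE^\QQ\big[e^{-(\beta+\gamma r_0)\tau}\xi_\tau^{1-\gamma};B\big]\\
&\ge(N/2)^m\Big(\EE^\QQ\big[e^{-(\beta/\gamma+r_0)\tau};B\big]\Big)^\gamma .
\end{align*}
The last expectation does not depend on $\pi$, and it exceeds $1/5$ for large $\Lambda$.
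\end{proof}

\end{document}
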